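\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\sect}[1]{\begin{center}{\large\bf #1}\end{center}}

\begin{document}

\begin{center}
{\large\bf A Short Derivation of the Critical Rate in the Hypothesis
Testing Problem with Information Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
A statistician sees the output of a binary symmetric channel and tests
the crossover probability $p_0$ against a smaller value $p_1$. A helper
describes the input at a limited rate. Burnashev's theorem states that,
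for sufficiently small $p_1$, the least rate that preserves the error
exponent of a known input is $h(p_0)$. We give a short elementary proof,
valid for all $0<p_1<p_0\le 1/2$. It turns any test into a rule for
guessing the input bits, and shows that only correct guesses contribute
to the exponent.
\end{quotation}

\sect{\S\;1. Introduction and main result}

{\bf 1. Statement of the problem}. A block $\bx\in E^n=\{0,1\}^n$ is
sent through the channel BSC$(p)$, which flips each bit independently
with probability $p$. From the output block $\by$ a statistician has to
choose between
$$
H_0: p=p_0 \quad\text{and}\quad H_1: p=p_1,
\qquad 0<p_1<p_0\le 1/2 .
$$
The corresponding output distributions are ${\mathbf P}(\cdot|\bx)$ and
${\mathbf Q}(\cdot|\bx)$. The statistician does not know $\bx$. A
partition of $E^n$ into at most $2^{Rn}$ parts is fixed beforehand, and
a helper names the part $\cC$ that contains $\bx$. The statistician
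accepts $H_0$ if $\by$ lies in a set $\cA=\cA(\cC)$. The error
probabilities of the first and second kind for this part are
\begin{equation}\label{errors}
\alpha_n=\max_{\bx\in\cC}{\mathbf P}(E^n\setminus\cA\,|\,\bx),\qquad
\beta_n=\max_{\bx\in\cC}{\mathbf Q}(\cA\,|\,\bx).
\end{equation}
For the whole scheme we take their maxima over the parts.

Logarithms are to base $2$, $\oplus$ is addition modulo $2$, $\Ent$ is
Shannon entropy, and
$$
h(a)=-a\log a-(1-a)\log(1-a),\qquad
D(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.
$$
We write $h^{-1}$ for the inverse of $h$ on $[0,1/2]$, and put
$D=D(p_0\|p_1)>0$.

\medskip
{\bf 2. Error exponents and the dual problem}. For $0\le R\le 1$ let
$e(R)$ be the supremum of $\liminf n^{-1}\log(1/\beta_n)$ over all
sequences of schemes with $\alpha_n\to0$.

The dual problem has no helper. One chooses a single code
$\cC\subseteq E^n$ with at least $2^{rn}$ words, $0\le r\le1$, and a set
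$\cA$. The errors are again \eqref{errors}, and the exponent
$e_{\rm d}(r)$ is defined in the same way. A partition into at most
$2^{(1-r)n}$ parts has a part with at least $2^{rn}$ words, so
\begin{equation}\label{dual}
e(1-r)\le e_{\rm d}(r).
\end{equation}
Equality is known to hold \cite{BAH}, but we do not need it.

\medskip
{\bf 3. Critical rate}. When the input is known, the best exponent is
$D$. The critical rates mark the range in which this exponent is kept:
$$
R_{\rm crit}(p_0,p_1)=\inf\{R: e(R)=D\},\qquad
r_{\rm crit}(p_0,p_1)=\sup\{r: e_{\rm d}(r)=D\}.
$$

\medskip
{\bf Theorem 1}. {\it For all $0<p_1<p_0\le1/2$,}
\begin{equation}\label{main}
r_{\rm crit}(p_0,p_1)=1-R_{\rm crit}(p_0,p_1)=1-h(p_0).
\end{equation}

\medskip
{\it Remark} 1. Formula \eqref{main} is the main result of Burnashev
\cite[Theorem 1]{Bur}, where it is stated for $p_1$ below a threshold
$p_1^*(p_0)$. The argument there uses two close codewords, the linear
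programming bound on code distance and a computer check (see also
Remark 5 below). For the remaining $p_1<p_0$, the formula is derived in
\cite[\S\,6]{Bur} under an extra assumption, and is announced in general
without proof.

\medskip
{\it Remark} 2. The shortest earlier route to \eqref{main} that we know
combines two later results, and it also covers all $p_1<p_0$. The first
is a general converse of Wu and Watanabe \cite[Theorem 5]{WW}. It bounds
the exponent by the maximum of Han's exponent over auxiliary variables
$U$ with $I(U;X|Y)\le R$. They credit this bound to an independent work,
their reference 7, which we know only from their account. The second is
a result of Watanabe \cite[Proposition 2]{Wat}, by which Han's exponent
in our problem equals $D$ only if $U$ determines $X$.

That route starts from the multi-letter formula of Ahlswede and
Csisz\'ar \cite{AC}. It reduces the formula to one letter by a coupling
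with prescribed marginals, bounds the alphabet of $U$ so that the
maximum is attained, and settles the case of equality by the
$I$-projection theorem. To pass from $R_{\rm crit}$ to $r_{\rm crit}$ it
also needs the reverse of \eqref{dual}. The proof below has none of
these steps. Its converse part works directly with the set $\cA$, and
uses only concavity and the basic properties of entropy. What we offer
is this simpler argument; we do not claim to improve the bound of
\cite{WW}, which holds for general sources.

\medskip
The lower bound for $r_{\rm crit}$ is proved in \S\,2. In \S\,3 we
attach a guessing rule to an arbitrary test, and bound $\beta_n$ through
the fraction of wrong guesses. In \S\,4 we show that this fraction
cannot be small when $r>1-h(p_0)$, which completes the proof.

\sect{\S\;2. Lower bound for $r_{\rm crit}$}

This half of the theorem is known \cite{BAH,SHA}; see also
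\cite[formula (8)]{Wat}. For completeness we prove it by the syndrome
method of K\"orner and Marton \cite{KM}, which was applied to hypothesis
testing in \cite{HK}.

We use the Chernoff bound: if $S$ is binomial with parameters $n,p$,
then $2^{-nD(\tau\|p)}$ is an upper bound for $\Pr(S\ge\tau n)$ when
$\tau\ge p$, and for $\Pr(S\le\tau n)$ when $\tau\le p$. With $p=1/2$ it
shows that at most $2^{nh(\tau)}$ words have weight at most $\tau n$,
for $\tau\le1/2$.

\medskip
{\bf Proposition 1}. {\it If $R\ge h(p_0)$, then $e(R)\ge D$.}

\medskip
{\sl Proof}. Fix $\tau\in(p_1,p_0)$, and let $B$ be the set of words of
weight at most $\tau n$. Let $L$ be a binary $m\times n$ matrix, where
$m=\lfloor nh(p_0)\rfloor$. The helper sends $L\bx$. The statistician
computes $L\bx\oplus L\by=L\bz$, where $\bz=\bx\oplus\by$ is the noise,
and accepts $H_1$ exactly when $L\bz=L\bu$ for some $\bu\in B$. The
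error probabilities do not depend on $\bx$.

Under $H_1$ an error requires $\bz\notin B$, so
$\beta_n\le2^{-nD(\tau\|p_1)}$ for every $L$. If $L$ is uniformly random
and $\bz\ne\bu$, then $L\bz=L\bu$ with probability $2^{-m}$. Averaging
over $L$, we find a matrix for which
$$
\alpha_n\le \Pr(\bz\in B\,|\,H_0)+|B|\,2^{-m}
\le 2^{-nD(\tau\|p_0)}+2^{1-n[h(p_0)-h(\tau)]}\to0 .
$$
Thus $e(R)\ge D(\tau\|p_1)$. Now let $\tau\uparrow p_0$. $\qquad\Box$

\sect{\S\;3. General inequality for the error probability $\beta_n$}

Fix a code $\cC$ and a nonempty set $\cA$, so that $0<\beta_n\le1$. Let
$\bX=(X_1,\ldots,X_n)$ be uniform on $\cC$, and let
$\bY=(Y_1,\ldots,Y_n)$ be the output of BSC$(p_0)$ with input $\bX$. All
expectations refer to this pair.

For $0\le k\le n$ and $\bu\in E^n$, let $f_k(\bu)$ be the probability
that $\bu$ falls into $\cA$ when its first $k$ bits are kept and the
others are sent through BSC$(p_1)$. Thus
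$f_0(\bu)={\mathbf Q}(\cA|\bu)$, and $f_n$ is the indicator of $\cA$.
For $1\le k\le n$ put
$$
F_k(b)=\beta_n+f_k(Y_1,\ldots,Y_{k-1},\,b,\,X_{k+1},\ldots,X_n),
\qquad b\in\{0,1\}.
$$
The term $\beta_n$ serves only to keep logarithms finite.

The set $\cA$ indicates the noisier channel, so a wrong bit should make
$\cA$ more likely. We therefore guess that $X_k$ is the bit that makes
$\cA$ less likely:
\begin{equation}\label{guess}
\widehat X_k=\begin{cases}0,&F_k(0)\le F_k(1),\\ 1,&F_k(0)>F_k(1),
\end{cases}
\qquad W_k=X_k\oplus\widehat X_k,\qquad
\varepsilon=\frac1n\sum_{k=1}^n\Ex W_k .
\end{equation}
Here $\varepsilon$ is the expected fraction of wrong guesses.

\medskip
{\bf Lemma 1}. {\it For every code $\cC$ and every nonempty set $\cA$,}
\begin{equation}\label{lemma}
(1-\alpha_n)\log\frac1{\beta_n}\le 1+(1-\varepsilon)\,nD .
\end{equation}

{\sl Proof}. For $s,t>0$ we have
\begin{equation}\label{two}
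(1-p_0)\log s+p_0\log t-\log\bigl[(1-p_1)s+p_1t\bigr]\le
\begin{cases}D&\text{always},\\ 0&\text{if } t\le s.\end{cases}
\end{equation}
The first bound is concavity of the logarithm at the points
$(1-p_1)s/(1-p_0)$ and $p_1t/p_0$, with weights $1-p_0$ and $p_0$. The
second holds because $t\le s$ and $p_1<p_0$ give
$(1-p_1)s+p_1t\ge(1-p_0)s+p_0t\ge s^{1-p_0}t^{p_0}$.

Replace the input by the output one bit at a time, setting
$$
M_k=\beta_n+f_k(Y_1,\ldots,Y_k,X_{k+1},\ldots,X_n),\qquad 0\le k\le n.
$$
For $k\ge1$, condition on $\bX,Y_1,\ldots,Y_{k-1}$. This fixes $W_k$ and
the numbers $s=F_k(X_k)$ and $t=F_k(X_k\oplus1)$. By the definition of
$f_{k-1}$ we have $M_{k-1}=(1-p_1)s+p_1t$. The variable $M_k=F_k(Y_k)$
equals $s$ if $Y_k=X_k$, which has probability $1-p_0$, and equals $t$
otherwise. If $W_k=1$, then $t\le s$ by \eqref{guess}. Applying
\eqref{two} and averaging, we get
$$
\Ex\log M_k-\Ex\log M_{k-1}\le(1-\Ex W_k)\,D .
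$$
Summation over $k$ gives
$\Ex\log M_n-\Ex\log M_0\le(1-\varepsilon)nD$.

At one end, $M_0=\beta_n+{\mathbf Q}(\cA|\bX)\le2\beta_n$. At the other,
$M_n\ge1$ unless $\bY\notin\cA$. That event has probability at most
$\alpha_n$, and on it $M_n=\beta_n$. Hence
$\Ex\log M_0\le1+\log\beta_n$ and $\Ex\log M_n\ge\alpha_n\log\beta_n$,
which proves \eqref{lemma}. $\qquad\Box$

\sect{\S\;4. Upper bound for $r_{\rm crit}$: wrong guesses}

{\bf Proposition 2}. {\it For every $r$ we have $e_{\rm d}(r)\le D$. If
$r>1-h(p_0)$, then}
\begin{equation}\label{upper}
e_{\rm d}(r)\le\bigl[1-h^{-1}\bigl(r-1+h(p_0)\bigr)\bigr]D<D .
\end{equation}

{\sl Proof}. Take a sequence of codes with $|\cC|\ge2^{rn}$ and tests
with $\alpha_n\to0$. For large $n$ the set $\cA$ is nonempty, so Lemma 1
applies. Since $\varepsilon\ge0$, it gives the first claim.

The guess $\widehat X_k$ is a function of $\bY$ and
$X_{k+1},\ldots,X_n$. Therefore $\bY$ and $\bW=(W_1,\ldots,W_n)$
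determine $X_n,X_{n-1},\ldots,X_1$ in turn, by
$X_k=\widehat X_k\oplus W_k$. By subadditivity of entropy and concavity
of $h$,
\begin{equation}\label{entropy}
rn+nh(p_0)\le\Ent(\bX,\bY)\le\Ent(\bW,\bY)
\le\sum_{k=1}^nh(\Ex W_k)+n\le nh(\varepsilon)+n .
\end{equation}
For $r>1-h(p_0)$ this yields
$\varepsilon\ge h^{-1}(r-1+h(p_0))>0$. Substitute this in \eqref{lemma},
divide by $n$ and let $n\to\infty$. $\qquad\Box$

\medskip
{\sl Proof of Theorem} 1. By \eqref{dual} and Propositions 1 and 2,
$$
\begin{aligned}
D\le e(1-r)\le e_{\rm d}(r)\le D&\qquad\text{if } r\le1-h(p_0),\\
e(1-r)\le e_{\rm d}(r)<D&\qquad\text{if } r>1-h(p_0).
\end{aligned}
$$
Both equalities in \eqref{main} follow. $\qquad\Box$

\medskip
{\it Remark} 3. In \cite{Bur} the exponents are also described by
requiring $\alpha_n\le2^{-\gamma n}$ and letting $\gamma\downarrow0$.
The proof covers this definition too: in \S\,2 the probability
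$\alpha_n$ decays exponentially for each $\tau$, while in \S\,4 only
$\alpha_n\to0$ is used. It is also unchanged if $\liminf$ is replaced by
$\limsup$ in the definition of the exponents.

\medskip
{\it Remark} 4. Two devices in the converse are borrowed. Joining the
past of one block to the future of another is standard in multiterminal
converses \cite{CK}. The proof of \cite[Theorem 5]{WW} uses an auxiliary
variable of this type, and the other proof described in \cite{WW} uses a
telescoping identity. Describing a word by the errors of a sequential
predictor goes back to Shannon \cite{Sh}, and \eqref{entropy} is the
usual Fano argument for bit errors. The step that shortens the proof is
to read the predictor \eqref{guess} off the test itself, so that by
\eqref{two} a wrong guess contributes nothing to the exponent.

\medskip
{\it Remark} 5. One might hope for a still shorter proof by keeping only
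two codewords, as in \cite[\S\,4]{Bur}. However, two words alone cause
no loss in the exponent. Fix $\tau\in(p_1,p_0)$, and let $\cA$ consist
of the blocks at Hamming distance more than $\tau n$ from both words.
Under $H_0$ the distance from the output to either word is a sum of $n$
independent bits with means at least $p_0$, so $\alpha_n\to0$. Also
$\beta_n\le2^{-nD(\tau\|p_1)}$, and this exponent tends to $D$ as
$\tau\uparrow p_0$. The estimate of $\beta_n$ in
\cite[\S\S\,3--4]{Bur} counts the whole spherical layer of radius about
$p_0n$ around each codeword. A test may instead omit the small part of
the layer that lies near the other word. For this reason we have not
followed that reduction.

\end{document}
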